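\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Phibar}{\overline{\Phi}}

\begin{document}

\title{The Long-Run Sample Size of Control-Inspection Schemes and the Second-Order Optimality of Summing the Test Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control-inspection scheme examines a lot at delivery and again at later times, and decides from the unweighted sum of all test statistics obtained so far. We determine the cost of such a scheme when the inspections continue indefinitely with fixed conditional risks. The $k$th sample size converges to an explicit limit $n_\infty>0$, and the first $L$ stages require $n_\infty(L+3\gamma\log L)+O(1)$ items, with $\gamma$ explicit. For normal measurements, no decision rule can lower this total by an amount tending to infinity. If the number of stages is known in advance, the optimal coefficient drops from $3\gamma$ to $\gamma$. When the producer risk is controlled over all stages together, the sum is again optimal to second order, now with an iterated-logarithm term. Lastly, we show that a heavy right tail destroys the consumer's protection in the long run, and that capping the accumulated evidence restores it, uniformly over all stages.
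\end{abstract}

\section{Introduction}

Acceptance sampling decides from a sample whether the fraction $p$ of non-conforming items in a lot is at the acceptable quality limit (AQL) or at the rejectable quality limit (RQL). Long-lived products such as photovoltaic modules are examined more than once. For this situation \citet{Steland2014} proposed a two-stage scheme with two distinctive features. The second decision uses the plain sum $T_1+T_2$ of the two $t$-type statistics, although the sample sizes differ. Further, the risks at the second stage are conditional on acceptance at the first. In his simulations the second sample is much smaller than the first, since the earlier evidence is used again.

In this paper we ask where this saving leads. If one keeps inspecting and keeps adding the statistics, do the inspections eventually become free? And how much is lost by using the plain sum, which is not a sufficient statistic?

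The inspections do not become free. A bad lot that has passed many inspections has been lucky many times, and its record then resembles that of a good lot. Let $\alpha$ and $\beta$ be the conditional producer and consumer risks, and let $\delta$ be the distance between the standardized quantiles at AQL and RQL. We show that the $k$th sample size converges to
\begin{equation}\label{ninf}
  n_\infty=\frac{2}{\delta^2}\left(\sqrt{\log\frac1\beta}-\sqrt{\log\frac1{1-\alpha}}\right)^2 .
\end{equation}
For $\alpha=\beta=5\%$ this is $42\%$ of the first sample size. The total for $L$ stages exceeds $Ln_\infty$ by a logarithmic term, which we identify.

Our main result answers the second question: among all schemes that remain valid indefinitely, even the logarithmic term cannot be improved. This does not follow from the Neyman--Pearson lemma, which accounts for only one third of that term. The other two thirds are the price of not knowing which inspection will be the last.

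Section~\ref{sec:pre} reviews related work, and Section~\ref{sec:method} sets up the scheme and solves its design equations. The main results are in Section~\ref{sec:approx}. Section~\ref{sec:comp} treats computation and Section~\ref{sec:disc} discusses the scope of the results. Proofs are given in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Related work}

Variables plans for an unknown distribution, calibrated with an additional sample, are due to \citet{SZ2009}. \citet{Steland2014} treated two stages and listed as open what happens for many stages, how far data should be aggregated, and whether overall risks should be controlled. \citet{SS2019} extended the construction to a fixed number of stages. We know of no earlier result on the sample sizes as the number of stages grows, or on the optimality of the sum.

Several ingredients have counterparts elsewhere. The null distribution of an unweighted sum of $z$-scores does not depend on the sample sizes, which is the basis of the adaptive tests of \citet{LW1999}. Control limits with prescribed conditional false alarm rates appear in \citet{MCWD1995}. The constant (\ref{ninf}) corresponds to the trade-off between error exponents of a single test \citep{Hoeffding1965,Blahut1974}. Iterated logarithms in open-ended testing go back to \citet{Farrell1964}, see also \citet{Robbins1970}. An upper cap on a cumulative sum was used by \citet{GL2013} for another purpose.

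The closest mathematical work is \citet{BPT2025}. They consider the boundary whose first passage time by Brownian motion is standard exponential, for general initial laws. For a point mass they obtain $\sqrt2\,t-\frac{3}{2\sqrt2}\log t+c+o(1)$, the expansion found by \citet{Bramson1983} for the Fisher--KPP equation. Our Proposition~\ref{prop:boundary} is the discrete-time counterpart, for which we give a separate proof. Results of this type describe one threshold rule under one measure. Theorem~\ref{thm:opt} shows that the logarithmic term is a lower bound for arbitrary stopping rules constrained under two measures.

\subsection{Notation}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\Phibar=1-\Phi$. The variables $Z_1,Z_2,\dots$ are i.i.d.\ standard normal, and $W_k=Z_1+\dots+Z_k$. For $q\in(0,1)$ let $\lambda(q)=\sqrt{2\log(1/q)}$. Given risks with $\alpha+\beta<1$, put
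\[
  q_0=1-\alpha,\qquad q_1=\beta,\qquad \lambda_i=\lambda(q_i),\qquad \gamma=\frac1{\lambda_0\lambda_1}.
\]
Then $\lambda_0<\lambda_1$ and $n_\infty=(\lambda_1-\lambda_0)^2/\delta^2$.

\section{Method}\label{sec:method}

\subsection{Open-ended acceptance sampling}

The measurements are i.i.d.\ with distribution function $G((x-\mu)/\sigma)$, where $G$ is continuous with mean $0$, variance $1$ and finite fourth moment. Known degradation factors are assumed to have been divided out. An item is non-conforming if its measurement is at most $\tau$, and quality level $p$ means $\tau=\mu+\sigma G^{-1}(p)$. Let
\[
  p_0=AQL,\qquad p_1=RQL,\qquad g_i=G^{-1}(p_i),\qquad \delta=g_1-g_0>0,
\]
and let $P_i$ denote probabilities at quality level $p_i$.

At stage $k$ one draws $n_k$ new items, with average $\overline X_k$, and calculates
\[
  T_k=\sqrt{n_k}\,\frac{\overline X_k-\tau}{S_m}.
\]
Here $S_m$ is the standard deviation of an independent additional sample of size $m$, whose distribution differs from that of the lot only in location. The \emph{sum rule} with plan $(n_k,c_k)_{k\ge1}$ accepts at stage $k$ if
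\[
  T_1+\dots+T_k>c_k ,
\]
and otherwise rejects and stops. We put $N_k=n_1+\dots+n_k$ and $d_k=c_k-c_{k-1}$, with $N_0=c_0=0$. If $A_k$ is the event that the first $k$ stages are passed, the $k$th operating characteristic is $OC_k(p)=P(A_k\mid A_{k-1},p)$. The design equations are
\begin{equation}\label{design}
  OC_k(AQL)=1-\alpha,\qquad OC_k(RQL)=\beta,\qquad k\ge1 .
\end{equation}

\subsection{The Gaussian model and competing schemes}

As in \citet{Steland2014}, plans are calculated in the \emph{Gaussian model}
\[
  T_k=Z_k-\sqrt{n_k}\,G^{-1}(p),
\]
with real sample sizes. We work in this model until Section~\ref{sec:nonnormal}.

The model is exact for normal measurements $X_1,X_2,\dots$ with known $\sigma$. Indeed, interpolate the partial sums of $(X_j-\tau)/\sigma$ by independent Brownian bridges. This gives a Brownian motion $\Xi$ with drift $-G^{-1}(p)$, and one takes $T_k=(\Xi(N_k)-\Xi(N_{k-1}))/\sqrt{n_k}$. Only $\lceil N_k\rceil$ items are needed up to stage $k$.

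A \emph{scheme with budget} $(M_k)$, $M_k<\infty$, is any sequence of events $A_1\supset A_2\supset\cdots$ such that $A_k$ is determined by $(\Xi(t))_{t\le M_k}$ and an independent randomization. This covers every statistic and every data-dependent choice of sample sizes, provided that at most $M_k$ items are measured up to stage $k$. We call the scheme \emph{valid at stage $k$} if
\begin{equation}\label{valid}
  P_0(A_k)\ge(1-\alpha)^k,\qquad P_1(A_k)\le\beta^k .
\end{equation}
This holds whenever the conditional risks at stages $1,\dots,k$ are at most $\alpha$ and $\beta$. Our lower bounds use only the weaker requirement (\ref{valid}).

\subsection{Solving the design equations}

For $q\in(0,1)$ define $s_1(q),s_2(q),\dots$ recursively by
\begin{equation}\label{defs}
  P\bigl(W_j>s_1(q)+\dots+s_j(q)\ \text{for all } j\le k\bigr)=q^k,\qquad k\ge1 .
\end{equation}
The solution is unique, since the left side decreases continuously and strictly from $q^{k-1}$ to $0$ as a function of $s_k(q)$.

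\begin{proposition}\label{prop:decouple}
A plan solves (\ref{design}) if and only if, for all $k$,
\begin{equation}\label{plan}
  \sqrt{n_k}=\frac{s_k(\beta)-s_k(1-\alpha)}{\delta},\qquad d_k=s_k(\beta)-\sqrt{n_k}\,g_1 .
\end{equation}
\end{proposition}

Thus the producer's and the consumer's equations separate. This is due to the missing weights: the noise in the sum is $W_k$, whatever the sample sizes are.

\begin{remark}
The same proof applies to stage-dependent risks, with $q^k$ in (\ref{defs}) replaced by a product. Hence, before rounding, $n_2/n_1$ depends on the risks only, and not on $G$ or the quantile estimator. This gives a check for numerical solvers. For instance, the first rows of Tables 1 and 2 in \citet{Steland2014} have the same risks but ratios of about $0.23$ and $0.41$, which suggests that the search used there did not always reach the solution.
\end{remark}

\section{Approximations of the Sample Sizes}\label{sec:approx}

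\subsection{The long-run sampling plan}

\begin{proposition}\label{prop:boundary}
Let $q\in(0,1)$ and $\lambda=\lambda(q)$. The sequence $s_k(q)$ is nondecreasing, starts at $\Phi^{-1}(1-q)$ and converges to $\lambda$. For some constant $C(q)$,
\[
  \sum_{j=1}^k s_j(q)=\lambda k-\frac3{2\lambda}\log k+C(q)+o(1),
  \qquad
  s_k(q)=\lambda-\frac{3+o(1)}{2\lambda k},
\]
as $k\to\infty$.
\end{proposition}

The following assumption therefore keeps the numerator in (\ref{plan}) bounded away from zero. It holds for all $\alpha,\beta\le0.2$.

\medskip
\noindent\textbf{Assumption R:} $\Phi^{-1}(1-\beta)>\lambda_0$.

\begin{theorem}\label{thm:long}
Under Assumption R the equations (\ref{design}) have exactly one solution. It satisfies
\[
  n_k=n_\infty\Bigl(1+\frac{3\gamma+o(1)}{k}\Bigr),\qquad
  N_L=n_\infty\bigl(L+3\gamma\log L+C+o(1)\bigr),
\]
as $k,L\to\infty$, where $C$ depends on $\alpha$ and $\beta$ only.
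\end{theorem}

\subsection{Optimality}

We now compare the sum rule with all other schemes.

\begin{theorem}\label{thm:opt}
Let $\alpha+\beta<1$.
\begin{itemize}
\item[(i)] If a scheme with budget $(M_k)$ is valid at all stages, then
\[
  \limsup_{L\to\infty}\ \bigl[M_L-n_\infty(L+3\gamma\log L)\bigr]>-\infty .
\]
In particular, under Assumption R its saving $N_L-M_L$ over the sum rule does not tend to infinity.
\item[(ii)] For fixed $L$, the smallest $M_L$ among the schemes with $M_1\le\dots\le M_L$ that are valid at stages $1,\dots,L$ is
\[
  N_L^*=\frac1{\delta^2}\max_{k\le L}\bigl(\Phi^{-1}((1-\alpha)^k)-\Phi^{-1}(\beta^k)\bigr)^2
  =n_\infty(L+\gamma\log L)+O(1).
\]
It is attained by a scheme that satisfies (\ref{design}) for $k\le L$.
\end{itemize}
\end{theorem}

The scheme in (ii) measures all items at delivery and is tailored to one value of $L$. Part (i) shows that no single scheme does as well for all large $L$, and that the best possible coefficient is that of the sum rule.

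\begin{remark}\label{rem:panel}
The bounds carry over to panel designs. Suppose each module has a persistent $N(\mu,\rho\sigma^2)$ value, $0<\rho\le1$, which is observed with independent $N(0,(1-\rho)\sigma^2)$ errors. All measurements of one module can be simulated from an increment of $\Xi$ of length $1/\rho$. Thus a valid design that uses at most $D_L$ distinct modules up to stage $L$ has $D_L\ge\rho N_L^*$, however often they are remeasured. No fixed panel remains valid indefinitely.
\end{remark}

\subsection{Controlling the overall producer risk}

Under (\ref{design}) even a lot at the AQL is rejected sooner or later. One may prefer to let $\alpha$ bound the probability that this ever happens. A rule that discards earlier data then needs unbounded sample sizes. The sum rule does not.

\begin{theorem}\label{thm:overall}
Let $\alpha\in(0,1)$ and $\beta\in(0,1/2]$. There is a plan for the sum rule with $P_0(\bigcap_kA_k)\ge1-\alpha$ and $OC_k(RQL)=\beta$ for all $k$, such that $n_k\to n^\circ=\lambda_1^2/\delta^2$ and
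\[
  \lim_{L\to\infty}\frac{\delta^2N_L-\lambda_1^2L}{\sqrt{2L\log\log L}}=2\lambda_1 .
\]
Conversely, every scheme with $P_0(\bigcap_kA_k)>0$ and $P_1(A_k)\le\beta^k$ for all $k$ satisfies
\[
  \limsup_{L\to\infty}\frac{\delta^2M_L-\lambda_1^2L}{\sqrt{2L\log\log L}}\ge2\lambda_1 .
\]
\end{theorem}

\subsection{Non-normal measurements}\label{sec:nonnormal}

Let us return to the actual statistics $T_k$ for an arbitrary $G$. Operating characteristics are now conditional on the additional sample. The central limit theorem justifies the Gaussian model for a fixed number of stages. Over an unbounded number of stages it can fail completely, because one huge measurement lets a bad lot pass for a long time.

\begin{proposition}\label{prop:heavy}
Suppose that $\int e^{\theta x}\,dG(x)=\infty$ for all $\theta>0$, as for a lognormal distribution. If the integers $n_k\ge1$ and the numbers $d_k$ are bounded, then the sum rule has $\limsup_k OC_k(RQL)=1$.
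\end{proposition}

The remedy is to limit the credit that a lot can carry forward. For $K>0$, the \emph{capped rule} puts
\begin{equation}\label{cap}
  Y_0=0,\qquad Y_k=\min\{K,\ Y_{k-1}+T_k-d_k\},
\end{equation}
and accepts at stage $k$ if $Y_k>0$. For $K=\infty$ this is the sum rule. The plan itself need not be changed. Given estimates $\widehat g_0,\widehat g_1$ from the additional sample and $\widehat\delta=\widehat g_1-\widehat g_0$, we use
\begin{equation}\label{estplan}
  n_k=\Bigl\lceil\bigl(s_k(\beta)-s_k(1-\alpha)\bigr)^2/\,\widehat\delta^{\,2}\Bigr\rceil,\qquad
  d_k=s_k(\beta)-\sqrt{n_k}\,\widehat g_1 .
\end{equation}

\medskip
\noindent\textbf{Assumption E:} $G$ is fixed. As $m\to\infty$, the levels $p_0<p_1$ vary in a compact subset of $(0,1)$, we have $\widehat g_i-g_i=O_P(m^{-1/2})$, and
$\eta_m=\delta+(\delta\sqrt m)^{-1}\to0$.

\medskip
The last condition is the usual requirement that $n_1\to\infty$ and $n_1/m\to0$.

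\begin{theorem}\label{thm:cap}
Let Assumptions R and E hold, and let $K=K_m\to\infty$ with $K^2=o(\log(1/\eta_m))$. Then the capped rule with plan (\ref{estplan}) satisfies
\[
  \sup_{k\ge1}|OC_k(AQL)-(1-\alpha)|+\sup_{k\ge1}|OC_k(RQL)-\beta|=o_P(1).
\]
\end{theorem}

\section{Computational aspects}\label{sec:comp}

By Proposition~\ref{prop:decouple}, no search over pairs $(n,c)$ is needed.

\medskip
\noindent{\sc Algorithm:}
\begin{enumerate}
\item For each $q\in\{1-\alpha,\beta\}$, start with $u_0(x)=1\{x<0\}$.
\item For $k=1,2,\dots$, solve the monotone scalar equation $(\varphi*u_{k-1})(s_k)=q$ and put
\begin{equation}\label{rec}
  u_k(x)=\min\bigl\{1,\ q^{-1}(\varphi*u_{k-1})(x+s_k)\bigr\}.
\end{equation}
\item Output the plan (\ref{estplan}).
\end{enumerate}

The first two steps involve no data and can be tabulated. Table~\ref{tab} evaluates our closed formulas for normal measurements.

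\begin{table}[h]
\centering
\caption{First and limiting sample sizes for $AQL=2\%$ and $RQL=5\%$ ($\delta=0.4089$)}
\label{tab}
\medskip
\begin{tabular}{rrrrrr}
\hline
$\alpha=\beta$ & $n_1$ & $n_\infty$ & $n_\infty/n_1$ & $3\gamma$ & $n^\circ$\\
\hline
10\% & 39.3 & 17.0 & 0.433 & 3.05 & 27.5\\
5\% & 64.7 & 27.1 & 0.418 & 3.83 & 35.8\\
1\% & 129.5 & 50.1 & 0.387 & 6.97 & 55.1\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

At the usual risks, carrying evidence forward saves about $60\%$ of the sample in the long run. If the number of inspections is open, a more elaborate statistic improves neither the linear nor the logarithmic term of the total. Unless the right tail is known to be light, the sum should be capped.

The optimality statements concern normal measurements. They bind every procedure whose range of validity includes that case, but for a particular non-normal $G$ other statistics may need fewer items. Assumption R is sufficient for the existence of the plan, and we do not know whether $\alpha+\beta<1$ is enough. For panel designs we have given only the lower bound in Remark~\ref{rem:panel}.

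\section*{Appendix: Proofs}

We begin with two auxiliary results. Fix $q$, write $s_k=s_k(q)$ and $b_k=s_1+\dots+s_k$, and let $\nu_k$ be the law of $W_k-b_k$ given that $W_j>b_j$ for all $j\le k$, with $\nu_0$ the point mass at $0$. The functions $u_k(x)=\nu_k((x,\infty))$ satisfy (\ref{rec}). The first lemma adapts the single-crossing argument of \citet{KPP1937}.

\begin{lemma}\label{lem:mono}
We have $u_k\ge u_{k-1}$ and $s_{k+1}\ge s_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Say that a bounded function $f$ \emph{crosses upwards} if, for some $x_0\in[-\infty,\infty]$, $f\le0$ on $(-\infty,x_0)$ and $f\ge0$ on $(x_0,\infty)$. Then $\varphi*f$ crosses upwards as well. This is clear for infinite $x_0$, and otherwise
\[
  \frac{(\varphi*f)(x)}{\varphi(x-x_0)}=\int f(y)\,e^{(x-x_0)(y-x_0)-(y-x_0)^2/2}\,dy
\]
is nondecreasing in $x$.

We claim that $u_k-u_{k-1}(\cdot-a)$ crosses upwards for every $a\in\mathbb R$. For $k=1$ take $x_0=a$. If the claim holds for $k$, apply it with $a+s_{k+1}-s_k$ in place of $a$ and convolve. This shows that
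\[
  (\varphi*u_k)(x+s_{k+1})-(\varphi*u_{k-1})(x-a+s_k)
\]
crosses upwards. Applying the nondecreasing map $\min\{1,\cdot/q\}$ to both terms gives the claim for $k+1$.

Now let $a<0$. For $x\in(a,0)$ we have $u_k(x)=1>u_{k-1}(x-a)$, since $\nu_{k-1}$ charges every interval $[0,y]$ with $y>0$. Hence $u_k(x)\ge u_{k-1}(x-a)$ for all $x\ge0$. Letting $a\uparrow0$ gives $u_k\ge u_{k-1}$ by right-continuity. Thus $(\varphi*u_k)(s_k)\ge q$, so that $s_{k+1}\ge s_k$.
\end{proof}

The second lemma is a ballot estimate of a standard type, proved here for the sake of uniform constants. Part (a) uses optional stopping as in \citet{DSW2018}. Part (b) uses the splitting into three blocks familiar from branching random walks.

\begin{lemma}\label{lem:ballot}
Let $\xi_1,\xi_2,\dots$ be independent normal variables with variances in $[1,1+c]$ and means $e_i\in[0,c\,i^{-7/8}]$. Let $v\in\mathbb R$, $V_k=v+\xi_1+\dots+\xi_k$ and $\zeta=\min\{k\ge1:V_k\le0\}$. Then, for $\theta>0$ and $k\ge1$,
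\[
  \text{\rm(a)}\ \ P(\zeta>k)\le C(1+v^+)k^{-1/2},\qquad
  \text{\rm(b)}\ \ E[e^{-\theta V_k};\zeta>k]\le C(1+v^+)k^{-3/2},
\]
where $C$ depends on $c$ and $\theta$ only.
\end{lemma}

\begin{proof}
(a) By monotonicity we may assume $v\ge0$. With $a_k=P(\zeta>k)$, optional stopping gives
\[
  E[V_k;\zeta>k]=v+\sum_{i\le k}e_ia_{i-1}+E[-V_\zeta;\zeta\le k].
\]
On $\{\zeta\ge i\}$, given the past, $V_i$ is normal with nonnegative mean. Its mean undershoot below zero is therefore at most $\sqrt{1+c}$, and so is the last term. Both $V_k^+$ and $1\{\zeta>k\}$ are nondecreasing in the $\xi_i$. By Harris' inequality, the left side is at least $a_kEV_k^+\ge a_k\sqrt{k/(2\pi)}$. Hence
\[
  \sqrt k\,a_k\le C\Bigl(1+v+\sum_{i\le k}i^{-7/8}a_{i-1}\Bigr).
\]
Inserting $a_i\le1$ gives $a_k\le C(1+v)k^{-3/8}$. Inserting this bound shows that the sum is at most $C(1+v)$, which proves (a).

(b) We may assume $k\ge3$. Let $l=\lfloor k/3\rfloor$ and $y\in\{0,1,\dots\}$. The event $\{\zeta>k,\ y<V_k\le y+1\}$ implies both $\zeta>l$ and
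\[
  y+1-\sum_{j=k-i+1}^k(\xi_j-e_j)>0,\qquad i=1,\dots,l .
\]
These two events depend on the first and the last $l$ increments, respectively. By (a) their probabilities are at most $C(1+v^+)k^{-1/2}$ and $C(2+y)k^{-1/2}$. Given those increments, $V_k$ is normal with variance at least $k/3$, so it lies in $(y,y+1]$ with probability at most $Ck^{-1/2}$. Multiply the three bounds by $e^{-\theta y}$ and sum over $y$.
\end{proof}

We shall also use the inequality
\begin{equation}\label{cyc}
  P(W_j>jv\ \text{for all } j\le k)\ge\frac1k\,\Phibar(v\sqrt k),\qquad v\in\mathbb R .
\end{equation}
It holds because a finite sequence with positive sum has a cyclic shift all of whose partial sums are positive.

\begin{proof}[Proof of Proposition~\ref{prop:decouple}]
Under $P_i$,
\begin{equation}\label{dec}
  T_1+\dots+T_k-c_k=W_k-\sum_{j\le k}\bigl(d_j+\sqrt{n_j}\,g_i\bigr).
\end{equation}
The equations (\ref{design}) say that $P_i(A_k)=q_i^k$ for all $k$ and $i=0,1$. By uniqueness in (\ref{defs}), this means $d_k+\sqrt{n_k}\,g_i=s_k(q_i)$, which is (\ref{plan}).
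\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
The value of $s_1$ is immediate, and monotonicity is Lemma~\ref{lem:mono}. Thus $b_j\le jb_k/k$ for $j\le k$, and (\ref{defs}) and (\ref{cyc}) yield
\[
  q^k\le\Phibar(b_k/\sqrt k)\le kq^k .
\]
Since $-2\log\Phibar(x)=x^2+2\log x+O(1)$ as $x\to\infty$, we obtain $b_k=\lambda k+O(\log k)$ and $s_k\uparrow\lambda$. Put
\[
  \epsilon_k=\lambda-s_k,\qquad h_k=\epsilon_1+\dots+\epsilon_k=\lambda k-b_k .
\]
Then $\epsilon_k$ is nonincreasing and $0\le\epsilon_k\le h_k/k\le c\,k^{-7/8}$.

Let $V_k=W_k-b_k$ and $\zeta=\min\{k\ge1:V_k\le0\}$. Let $Q$ be the law under which the $Z_j$ are i.i.d.\ $N(\lambda,1)$. Under $Q$ the increments of $V$ are $N(\epsilon_j,1)$. On $\sigma(Z_1,\dots,Z_k)$ we have
$dQ/dP=e^{\lambda W_k-\lambda^2k/2}=q^{-k}e^{\lambda V_k-\lambda h_k}$. Therefore
\begin{equation}\label{point}
  Q(\zeta=k+1)=e^{-\lambda h_k}\int e^{\lambda y}\,\Phi(-y-\epsilon_{k+1})\,\nu_k(dy).
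\end{equation}
By Lemma~\ref{lem:mono}, $\nu_k$ converges weakly on $[0,\infty]$. The limit is not concentrated at $\infty$, because
\[
  1-q=\int\Phi(s_{k+1}-y)\,\nu_k(dy)\le\int\Phi(\lambda-y)\,\nu_k(dy).
\]
The integrand in (\ref{point}) converges uniformly to $e^{\lambda y}\Phi(-y)$, which is continuous, positive on $[0,\infty)$ and vanishes at $\infty$. So the integral tends to some $\kappa\in(0,\infty)$.

We use the following case of \citet[Theorem~2]{DSW2018}. If $S_k$ is a standard normal random walk, $f_k=o(\sqrt k)$ and $T=\min\{k\ge1:S_k\le f_k\}$, then
\[
  P(T>k)\sim\sqrt{2/(\pi k)}\;E[S_k-f_k;T>k].
\]
With $f_k=-h_k$ this gives $Q(\zeta>k)\sim\sqrt{2/(\pi k)}\,U_k$, where $U_k=E_Q[V_k;\zeta>k]>0$. The sequence $U_k$ is nondecreasing, since $U_{k+1}\ge E_Q[V_{k+1};\zeta>k]\ge U_k$. It is bounded by Lemma~\ref{lem:ballot}(a). Hence $Q(\zeta>k)\sim Ak^{-1/2}$ for some $A\in(0,\infty)$, and summing (\ref{point}) gives
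\[
  \kappa\sum_{j\ge k}e^{-\lambda h_j}\sim Ak^{-1/2}.
\]
The summands are nonincreasing. By the monotone density theorem \citep[Section~1.7]{BGT1987}, $e^{-\lambda h_k}\sim\frac A{2\kappa}k^{-3/2}$. This is the first expansion.

For $t>1$, monotonicity of $\epsilon_k$ gives
\[
  \frac{h_{\lfloor tk\rfloor}-h_k}{t-1}\le k\epsilon_k\le\frac{h_k-h_{\lfloor k/t\rfloor}}{1-1/t}.
\]
Both numerators tend to $\frac3{2\lambda}\log t$. Letting $t\downarrow1$ gives $k\epsilon_k\to3/(2\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
By Proposition~\ref{prop:boundary} and Assumption R,
\begin{equation}\label{bounds}
  0<\Phi^{-1}(1-\beta)-\lambda_0\le s_k(\beta)-s_k(1-\alpha)\le\lambda_1-\Phi^{-1}(\alpha).
\end{equation}
So (\ref{plan}) defines the unique plan. Write $\delta\sqrt{n_k}=\lambda_1-\lambda_0+x_k$ with $x_k=\epsilon_k(q_0)-\epsilon_k(q_1)$, and put $a=\frac32(\lambda_0^{-1}-\lambda_1^{-1})=\frac32\gamma(\lambda_1-\lambda_0)$. By Proposition~\ref{prop:boundary}, $kx_k\to a$ and $\sum_{k\le L}x_k-a\log L$ converges. In particular $\sum x_k^2<\infty$. Squaring and summing gives both expansions.
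\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) Suppose, to the contrary, that
\[
  w_k=\inf_{j\ge k}\bigl(j+3\gamma\log j-M_j/n_\infty\bigr)\uparrow\infty .
\]

\emph{Step 1: a regular budget.} Put $\omega_1=\min(w_1,0)$ and $\omega_k=\min\{w_k,\ \omega_{k-1}+3\gamma\log\frac k{k-1}\}$ for $k\ge2$. This sequence is nondecreasing. It tends to infinity, because it either equals $w_k$ infinitely often or eventually grows like $3\gamma\log k$. Let
\[
  r_0=0,\qquad r_k=3\gamma\log k-\omega_k,\qquad t_k=k+r_k .
\]
Then $M_k\le n_\infty t_k$, and $0\le r_k-r_{k-1}\le c/k$ for some $c$ and all $k\ge1$.

\emph{Step 2: a change of measure.} Under $P_i$, the process
\[
  B(t)=n_\infty^{-1/2}\,\Xi(n_\infty t)+(g_0\sqrt{n_\infty}-\lambda_0)\,t
\]
is a Brownian motion with drift $-\lambda_i$. Let $Q$ be the law under which $B$ has no drift and the randomization is unchanged. Let $\mathcal F_k$ be generated by the randomization and $(B(t))_{t\le t_k}$, so that $A_k\in\mathcal F_k$. Put
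\[
  V_k=B(t_k)+\tfrac12(\lambda_0+\lambda_1)r_k,\qquad
  R_k=e^{-\lambda_0\lambda_1r_k/2}=\ell_k\,k^{-3/2},
\]
where $\ell_k=e^{\omega_k/(2\gamma)}\uparrow\infty$. On $\mathcal F_k$,
\[
  \frac{dP_i}{dQ}=e^{-\lambda_iB(t_k)-\lambda_i^2t_k/2}=q_i^k\,e^{-\lambda_iV_k}/R_k .
\]
Thus validity at stage $k$ reads
\begin{equation}\label{two}
  E_Q[e^{-\lambda_1V_k};A_k]\le R_k\le E_Q[e^{-\lambda_0V_k};A_k].
\end{equation}

\emph{Step 3: a last-exit decomposition.} Fix $x\ge1$. The left inequality in (\ref{two}) shows that low paths are rarely accepted:
\begin{equation}\label{low}
  Q(A_j,\ V_j\le-x)\le e^{-\lambda_1x}R_j,\qquad j\ge1 .
\end{equation}
Let $J$ be the last $j\in\{1,\dots,k\}$ with $V_j\le-x$, and $J=0$ if there is none. Put $I_j=E_Q[e^{-\lambda_0V_k};A_k,\ J=j]$ and $\vartheta=e^{-(\lambda_1-\lambda_0)x}$. The left inequality in (\ref{two}) also gives
\[
  I_k\le\vartheta R_k .
\]
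Under $Q$, the increments of $V$ after any time $j$ are independent of $\mathcal F_j$. By Step 1 they satisfy the hypotheses of Lemma~\ref{lem:ballot} with a constant free of $j$. In what follows, $C$ does not depend on $x$, $j$ or $k$. Applying part (b) to $V+x$ gives
\[
  I_0\le C(1+x)e^{\lambda_0x}k^{-3/2}.
\]
For $0<j<k$, use $A_k\subset A_j$ and condition on $\mathcal F_j$. On $\{J=j\}$ the walk $V+x$ is nonpositive at time $j$ and positive at times $j+1,\dots,k$. So part (b) and (\ref{low}) give
\[
  I_j\le Q(A_j,\ V_j\le-x)\cdot Ce^{\lambda_0x}(k-j)^{-3/2}\le C\vartheta\,\ell_k\,j^{-3/2}(k-j)^{-3/2}.
\]
We have $\sum_{0<j<k}j^{-3/2}(k-j)^{-3/2}\le Ck^{-3/2}$, and $R_k\le I_0+\dots+I_k$ by the right inequality in (\ref{two}). Therefore
\[
  \ell_k\le C(1+x)e^{\lambda_0x}+C\vartheta\,\ell_k .
\]
Choose $x$ with $C\vartheta\le1/2$. Then $\ell_k$ is bounded, a contradiction. The last assertion of (i) follows from Theorem~\ref{thm:long}.

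\medskip
(ii) By the Neyman--Pearson lemma, a test based on $(\Xi(t))_{t\le M}$ with $P_1$-acceptance probability $x$ has $P_0$-acceptance probability at most
\[
  \Psi_M(x)=\Phi\bigl(\Phi^{-1}(x)+\delta\sqrt M\bigr),
\]
and this concave bound is attained. Validity thus requires $\Psi_{M_L}(q_1^k)\ge q_0^k$ for all $k\le L$, that is, $M_L\ge N_L^*$.

Conversely, let $\Pi_i$ be the law on $\{1,\dots,L+1\}$ with $\Pi_i(\{k+1,\dots,L+1\})=q_i^k$ for $0\le k\le L$. The likelihood ratio of $\Pi_0$ to $\Pi_1$ is increasing. Hence the Neyman--Pearson curve of this pair is the polygon through $(0,0)$ and the points $(q_1^k,q_0^k)$. For $M=N_L^*$ it lies below $\Psi_M$, by concavity. By the theorem of \citet{Blackwell1953} on dichotomies, if the Neyman--Pearson curve of one pair of laws dominates that of another, then one Markov kernel maps the first pair to the second. So a randomized function $\zeta$ of $\Xi(N_L^*)$ has law $\Pi_i$ under $P_i$ for $i=0,1$. The events $A_k=\{\zeta>k\}$ satisfy (\ref{design}) for $k\le L$.

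Finally, $\Phi^{-1}(q_i^k)=-\lambda_i\sqrt k+\frac{\log k}{2\lambda_i\sqrt k}+O(k^{-1/2})$. Hence the $k$th square in $N_L^*$ equals $(\lambda_1-\lambda_0)^2(k+\gamma\log k)+O(1)$, and the expansion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overall}]
Let $f(t)=\sqrt{2t(\log\log t+2\log\log\log t)}$ for $t\ge16$. By the Kolmogorov--Erd\H{o}s integral test, almost surely $W_k>-f(k)$ for all large $k$. Put $f_0=0$ and $f_k=x+f(k+16)$, with $x>0$ so large that $P(W_k>-f_k\text{ for all }k\ge1)\ge1-\alpha$. Define
\[
  \delta\sqrt{n_k}=s_k(\beta)+f_k-f_{k-1},\qquad d_k=s_k(\beta)-\sqrt{n_k}\,g_1 .
\]
The first expression is positive, since $s_k(\beta)\ge0$. By (\ref{dec}), stage $k$ is passed when $W_k>-f_k$ under $P_0$, and when $W_k>s_1(\beta)+\dots+s_k(\beta)$ under $P_1$. So both risks are as required. Since $f_k-f_{k-1}=O(\sqrt{k^{-1}\log\log k})$, Proposition~\ref{prop:boundary} gives $n_k\to n^\circ$ and
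\[
  \delta^2N_L=\lambda_1^2L+2\lambda_1f_L+O(\log L\,\log\log L).
\]

For the converse, suppose that for some $\theta\in(0,1)$ and all large $k$,
\[
  \delta^2M_k\le v_k:=\lambda_1^2k+2\theta\lambda_1\sqrt{2k\log\log k}.
\]
The log-likelihood ratio of $P_0$ to $P_1$ at time $v_k/\delta^2$ is $\Lambda_k=\widetilde B(v_k)+v_k/2$, where $\widetilde B$ is a standard Brownian motion under $P_0$. For large $k$,
\[
  P_0\bigl(A_k,\ \Lambda_k\le\lambda_1^2k/2-2\log k\bigr)\le\beta^{-k}k^{-2}P_1(A_k)\le k^{-2}.
\]
By the Borel--Cantelli lemma, almost surely on $\bigcap_kA_k$ we eventually have
\[
  \widetilde B(v_k)>-\theta\lambda_1\sqrt{2k\log\log k}-2\log k .
\]
But $v_k\sim\lambda_1^2k$ has bounded increments, so this has probability zero by the law of the iterated logarithm. Hence $P_0(\bigcap_kA_k)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heavy}]
Given the additional sample, the variables $\xi_k=T_k-d_k$ are independent, and $E|\xi_k|\le C/2$ for some $C$. The first $k$ stages are passed if $\xi_1>Ck$ and $\sum_{j=2}^k|\xi_j|\le Ck$. By Markov's inequality, $P_1(A_k)\ge\frac12P_1(\xi_1>Ck)$. If $\limsup_kOC_k(RQL)<1$, the left side decays exponentially. Then $Ee^{\theta\xi_1}<\infty$ for some $\theta>0$. As $\xi_1$ is an increasing affine function of a sum of i.i.d.\ measurements, this contradicts the assumption on $G$.
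\end{proof}

For Theorem~\ref{thm:cap} we need two more lemmas. Given independent variables $\xi=(\xi_k)$, run (\ref{cap}) with $\xi_k$ in place of $T_k-d_k$, and write $O_k^K(\xi)=P(A_k\mid A_{k-1})$.

\begin{lemma}\label{lem:capgauss}
If $\xi_k\sim N(-s_k(q),1)$, then $O_k^K(\xi)\le q$ for all $k$ and $K$, and $\inf_kO_k^K(\xi)\to q$ as $K\to\infty$.
\end{lemma}

\begin{proof}
We use the hazard rate order for survival functions: $u\preceq v$ if $u(y)v(x)\le u(x)v(y)$ for all $x<y$. Letting $x\to-\infty$ shows that it implies $u\le v$.

Stage $k$ transforms the survival function $u$ of $Y_{k-1}$ given $A_{k-1}$ in three steps. One forms $w=(\varphi*u)(\cdot+s_k)$, passes to $w(x^+)/w(0)$, and multiplies by $1\{x<K\}$. The conditional acceptance probability is $w(0)$. Each step preserves $\preceq$. For the last two this is immediate. For the first, $(\varphi*u)(x)(\varphi*v)(y)-(\varphi*u)(y)(\varphi*v)(x)$ equals
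\[
  \iint_{a<b}[u(a)v(b)-u(b)v(a)]\,[\varphi(x-a)\varphi(y-b)-\varphi(y-a)\varphi(x-b)]\,da\,db,
\]
and both brackets are nonnegative for $x<y$. The relation $u\preceq v$ is also preserved if only $u$ is multiplied by $1\{x<K\}$. Comparing with the uncapped rule by induction gives $O_k^K\le q$.

Next, $1\{x<0\}\preceq v$ for the survival function $v$ of any nonnegative variable. So for $k>J$, $O_k^K$ is at least the corresponding probability for the rule restarted from $0$ after stage $k-J-1$. As $k,K\to\infty$ jointly with $J$ fixed, the latter tends to $\pi_{J+1}/\pi_J$, where $\pi_J=P(W_j>\lambda(q)j\text{ for all }j\le J)$, because $s_j\to\lambda(q)$. By (\ref{cyc}), $\liminf_J\pi_J^{1/J}\ge q$, and hence $\sup_J\pi_{J+1}/\pi_J\ge q$. Thus for each $\varepsilon>0$ there is a $k_0$ with $O_k^K\ge q-\varepsilon$ for all $k,K\ge k_0$. For each of the finitely many $k<k_0$, clearly $O_k^K\to q$.
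\end{proof}

\begin{lemma}\label{lem:stable}
Suppose that, for all $j$, the distribution functions of $\xi_j$ and $\xi_j'$ differ by at most $\eta\le1$, and that $P(\xi_j>K)$ and $P(\xi_j'>K)$ are at least $\varepsilon>0$. Then
\[
  \sup_k|O_k^K(\xi)-O_k^K(\xi')|\le5\,\eta^{1/2}\varepsilon^{-3/2}.
\]
\end{lemma}

\begin{proof}
We exchange the laws one at a time. So suppose first that the sequences differ only at one index $j\le k$. We bound the change in $O_k^K$ in two ways.

For $l\ge j$, let $H_l(z)$ be the probability of passing stages $j,\dots,l$ when $Y_{j-1}+\xi_j=z$. This function is nonnegative, nondecreasing and constant on $[K,\infty)$. For $y\ge0$, both $EH_l(y+\xi_j)$ and $EH_l(y+\xi_j')$ are therefore at least $\varepsilon H_l(K)$, and they differ by at most $\eta H_l(K)$. So each $\log P(A_l)$ changes by at most $\eta/\varepsilon$, and $O_k^K$ changes by at most $2\eta/\varepsilon$.

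Now let $j<k$. Given $A_{k-1}$, the variables $Y_j,\dots,Y_{k-1}$ form a Markov chain whose transition kernels are the same for both sequences. The probability of passing the remaining stages is largest from the state $K$, so each kernel puts mass at least $\varepsilon$ on $K$. By Doeblin's coupling, the two conditional laws of $Y_{k-1}$ are within $(1-\varepsilon)^{k-1-j}$ in total variation. This also bounds the change in $O_k^K$.

Taking the geometric mean of the two bounds for $j<k$ and summing over $j\le k$ gives
\[
  \frac{2\eta}\varepsilon+\sqrt{\frac{2\eta}\varepsilon}\,\sum_{i\ge0}(1-\varepsilon)^{i/2}
  \le\frac{2\eta}\varepsilon+\sqrt{\frac{2\eta}\varepsilon}\cdot\frac2\varepsilon
  \le5\,\eta^{1/2}\varepsilon^{-3/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
We have $\widehat\delta/\delta=1+o_P(1)$ and, since the fourth moment is finite, $\sigma/S_m=1+O_P(m^{-1/2})$. By (\ref{bounds}), with probability tending to one, all $\delta^2n_k$ lie between two positive constants. Let $\overline X_k^*=\sqrt{n_k}(\overline X_k-\mu)/\sigma$. At quality level $p_i$,
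\[
  T_k-d_k=\frac\sigma{S_m}\overline X_k^*-s_k(q_i)+\sqrt{n_k}\Bigl(\widehat g_i-\frac\sigma{S_m}g_i\Bigr)+e_{ki},
\]
where $e_{k1}=0$ and $e_{k0}=\sqrt{n_k}\,\widehat\delta-s_k(q_1)+s_k(q_0)\in[0,\widehat\delta\,]$. The last two terms are $O_P(\eta_m)$, uniformly in $k$.

Given the additional sample, the variables $T_k-d_k$ are independent. By the Berry--Esseen theorem, their distribution functions differ from those of $N(-s_k(q_i),1)$ by at most some $\eta=O_P(\eta_m)$ that does not depend on $k$.

Put $\varepsilon=\frac12\Phibar(K+\lambda_1)$. Then $\log(1/\varepsilon)=O(K^2)=o(\log(1/\eta_m))$, so that $\eta^{1/2}\varepsilon^{-3/2}=o_P(1)$. In particular, $\eta\le\varepsilon$ with probability tending to one. Since $s_k(q_i)\le\lambda_1$, Lemma~\ref{lem:stable} then applies to the actual and the Gaussian increments. Together with Lemma~\ref{lem:capgauss} it yields $\sup_k|OC_k(p_i)-q_i|=o_P(1)$ for $i=0,1$.
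\end{proof}

\end{document}
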